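\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}[theorem]{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf Facility Location Games with Candidate Locations:\\ No Bounded Approximation for Two or More Facilities in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which $k$ homogeneous facilities must be built at given candidate locations. Each of $n$ agents has a private location anywhere in the space and pays the distance to the nearest facility. For two facilities, strategy-proof mechanisms with bounded approximation ratios are known on a line with candidates and, using randomization, in every metric space without candidates. We prove that these two results cannot be combined. For every $k\ge2$, $n\ge k+8$ and $\alpha\ge1$, there are $k+5$ candidates in the Euclidean plane for which no randomized mechanism is strategy-proof in expectation and an $\alpha$-approximation, under either the social-cost or the maximum-cost objective. Thus ten agents and seven candidates suffice for two facilities. No anonymity or continuity is assumed. The same conclusion holds on a finite planar network depending on $k$, $n$ and $\alpha$. For fixed $k\ge 2$ and $n\ge k+8$, the best ratio over planar candidate sets of aspect ratio at most $\Delta$ lies between $\Omega(\Delta^{1/5})$ and $O(\Delta)$.\\

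\noindent{\bf Keywords:}~Facility location; Randomized mechanisms; Strategy-proofness; Impossibility
\end{abstract}

\section{Introduction}

An authority wants to build $k$ identical facilities near a population of agents, and asks the agents where they are. Each agent will use the nearest facility, and will lie if this brings a facility closer. A mechanism is strategy-proof (SP) if lying never helps. Since Procaccia and Tennenholtz \cite{PT}, SP mechanisms have been compared by how well they approximate the optimal social (total) cost or maximum cost.

With several facilities, deterministic mechanisms are very limited \cite{FTdet}. The standard remedy is to randomize, and to require only that lying never lowers the expected cost. In the classic model, where a facility may be built anywhere, this works well. It gives a 4-approximation of the social cost for two facilities in every metric space \cite{Lu}, and bounded ratios for any number of facilities on a line \cite{FTconcave}.

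In practice only some sites are available. Tang, Wang, Zhang and Zhao \cite{Tang} therefore study games with a given set of candidate locations. For one facility they obtain a 3-approximation of the maximum cost in every metric space. For two facilities they obtain ratios $2n-3$ for the social cost and $3$ for the maximum cost, but only on a line. This leaves the basic feasibility question for the model: can several facilities be placed at candidate sites on a two-dimensional map, truthfully and with any guarantee at all?

\medskip\noindent\textbf{Our results.}

We show that the answer is no, even with randomization and even if the guarantee may depend arbitrarily on the numbers of agents, facilities and candidates. For every $k\ge2$, $n\ge k+8$ and $\alpha\ge1$, we construct $k+5$ candidates in the Euclidean plane for which no randomized SP mechanism is an $\alpha$-approximation under either objective (Theorem \ref{thm:main}). The mechanism may be tailored to the candidates, may treat agents differently, and may use the exact reported locations. As in \cite{Tang}, agents need not be located at candidates, and the proof relies on this. Table \ref{tab} shows the case $k=2$, with our result in bold.

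\begin{table}[htbp]
\centering
\caption{Randomized SP mechanisms for two facilities. The bound $4n$ follows from the bound $4$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Setting & Social cost & Maximum cost\\
\hline
No candidates, any metric space & UB: $4$ \cite{Lu} & UB: $4n$\\
\hline
Candidates, line & UB: $2n-3$ \cite{Tang} & UB: $3$ \cite{Tang}\\
\hline
Candidates, plane, any fixed $n\ge10$ & \textbf{unbounded} & \textbf{unbounded}\\
\hline
\end{tabular}
\end{table}

The impossibility also holds on a suitable finite planar network, and survives sufficiently small perturbations of the distances (Theorem \ref{thm:net} and Remark \ref{rem:stable}). A guarantee must therefore depend on the geometry of the candidates. Let $\Delta$ bound the ratio of the largest to the smallest distance between two candidates. For fixed $k\ge2$ and $n\ge k+8$, we show that the best ratio in the plane is between $\Omega(\Delta^{1/5})$ and $O(\Delta)$ (Theorem \ref{thm:aspect}).

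The idea is as follows. Two groups of agents stand at two small triangles of candidates. One further agent can almost surely obtain a distant candidate $b$ by reporting it. We place this agent at almost equal distance from $b$ and from an unoccupied vertex of each triangle. Either group can win the agent as an ally by reporting that vertex, so both groups must usually be served. But the agent has little voting weight inside the triangles, so it rarely gets those vertices and claims $b$. This takes one facility too many.

The main difficulty is to prove that voting weights exist. A randomized mechanism can leave a whole triangle unserved with a tiny probability. This is compatible with a bounded ratio, yet it acts as a fine that could enforce truthfulness. Section \ref{sec:one} shows that such fines are of no use in the situations we need.

\medskip\noindent\textbf{Related work.}

The closest work is \cite{Tang}, whose lower bound for randomized mechanisms with one or two facilities is $2$, under the maximum-cost objective. Feldman, Fiat and Golomb \cite{FFG} treat one facility with candidates under the social-cost objective. We borrow their device of placing agents where they are almost indifferent between candidates. Sui and Boutilier \cite{SB} study approximate strategy-proofness with constrained locations. Walsh \cite{Walsh} obtains unbounded ratios for anonymous mechanisms on a line, in a model where different facilities may have different feasible sets.

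\paragraph{Approximate mechanism design in the classic setting.}
Fotakis and Tzamos \cite{FTdet} rule out bounded ratios for deterministic mechanisms with two facilities on a star, and for deterministic anonymous mechanisms with three or more facilities on a line. Randomization overcomes both obstacles \cite{Lu,FTconcave}. Recently Aziz, Mackenzie and Suzuki \cite{AMS} gave a randomized 8-approximation of the social cost for three facilities on a line; see also Jia \cite{Jia}. Ma and Peng \cite{MP} prove a lower bound of $(1+\sqrt2)/2$ for randomized two-facility mechanisms.

\paragraph{Characterizations.}
Suppose that one of at least three alternatives is chosen and preferences are unrestricted. Then every unanimous SP lottery is a random dictatorship. This is due to Gibbard \cite{Gib} for ordinal reports and to Hylland \cite{Hyl} for cardinal reports; see Dutta, Peters and Sen \cite{DPS}. Our Lemma \ref{lem:tri} is an approximate statement of this kind, and follows the familiar route of showing that a coalition's power does not depend on the alternatives and is superadditive. We prove it directly, because our outcomes are sets of facilities and include rare events of very large cost.

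\paragraph{Other settings.}
Kanellopoulos and Voudouris \cite{KV} place two distinct facilities at candidates, with each agent paying the total distance to the facilities it approves. There, bounded ratios are possible in every metric space. Caragiannis, Shah and Voudouris \cite{CSV} show that committees of size at least three have unbounded distortion when voters pay the distance to the nearest member and only rankings are known. Their obstacle is missing information, whereas our mechanisms are told all locations.

\section{Model}

Let $N=\{1,\dots,n\}$ be the set of agents, $(S,d)$ a metric space, and $M\subseteq S$ a finite set of candidates. Unless stated otherwise, $S$ is the Euclidean plane. A (randomized) mechanism $f$ maps each location profile $\mathbf x\in S^n$ to a distribution over $M^k$. We write $Y$ for the random set of selected candidates, so $1\le|Y|\le k$. The expected cost of a point $u\in S$ at profile $\mathbf x$ is
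$$c_{\mathbf x}(u)=\E_{\mathbf x}[d(u,Y)],\qquad\text{where } d(u,Y)=\min_{y\in Y}d(u,y).$$
This function of $u$ is 1-Lipschitz. We omit the subscript when the profile is clear, and write $\E[X;Z]$ for the expectation of $X$ times the indicator of an event $Z$. A candidate is the \emph{favorite} of a point if it is the unique nearest candidate to that point.

A mechanism is \emph{strategy-proof} (SP) if $c_{\mathbf x}(x_i)\le c_{(x_i',\mathbf x_{-i})}(x_i)$ for all $\mathbf x$, $i$ and $x_i'\in S$.

\smallskip\noindent\textbf{Social cost.} The social cost of $Y$ is $SC(\mathbf x,Y)=\sum_{i\in N}d(x_i,Y)$.

\smallskip\noindent\textbf{Maximum cost.} The maximum cost of $Y$ is $MC(\mathbf x,Y)=\max_{i\in N}d(x_i,Y)$.

\smallskip
A mechanism is an \emph{$\alpha$-approximation} under an objective if, at every profile, its expected objective value is at most $\alpha$ times the optimum over $M^k$. Throughout, $OPT(\mathbf x)$ denotes the optimal \emph{maximum} cost. We call a mechanism \emph{$\alpha$-bounded} if
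$$c_{\mathbf x}(x_i)\le\alpha\cdot OPT(\mathbf x)\qquad\text{for all $\mathbf x$ and $i$.}$$
An $\alpha$-approximation of the maximum cost is $\alpha$-bounded, and an $\alpha$-approximation of the social cost is $n\alpha$-bounded. By Markov's inequality, an $\alpha$-bounded mechanism satisfies
\begin{equation}\label{eq:markov}
\Pr\nolimits_{\mathbf x}[d(x_i,Y)\ge r]\le \alpha\cdot OPT(\mathbf x)/r\qquad\text{for all } r>0.
\end{equation}
In all lemmas and proofs, $O(\cdot)$ hides only absolute constants.

\section{Games over a single facility}\label{sec:one}

In this section $f$ is an SP and $\alpha$-bounded mechanism for $k$ facilities. A \emph{background} for a nonempty set $K\subseteq N$ is a placement of the agents outside $K$ on at most $k-1$ candidates. We study how the agents in $K$ compete for the remaining facility. Part (a) of the first lemma is the partial group strategy-proofness of Lu \emph{et al.} \cite{Lu}.

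\begin{lemma}\label{lem:basic}
(a) If all agents of a set $G$ are located at $u$ in $\mathbf x$, and $\mathbf x'$ differs from $\mathbf x$ only on $G$, then $c_{\mathbf x}(u)\le c_{\mathbf x'}(u)$.

(b) Fix a background for $K$. If all agents in $K$ have favorite $y$, then $y\in Y$ with probability $1$.
\end{lemma}
\begin{proof}
For (a), change the reports of $G$ one at a time. By strategy-proofness, no step decreases $c(u)$.

For (b), first put all of $K$ at $y$. Then $OPT=0$, so $y$ is selected with probability 1. Now move the agents to their locations one at a time. The agent just moved could obtain $y$ surely by reporting $y$, and every outcome without $y$ is strictly worse for it. Hence $y$ is still selected with probability 1.
\end{proof}

\subsection{Two candidates}

Suppose that two coalitions want two neighboring candidates, which are rarely selected together. We show that each coalition can guarantee itself a fixed share, and that the shares sum to one. This leaves no room for a fine.

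\begin{lemma}\label{lem:pair}
Fix a background for $K$, and partition $K$ into nonempty sets $C$ and $D$. Write $(u,u')$ for the profile with $C$ at $u$ and $D$ at $u'$. Let $y,z$ be candidates at distance $\ell>0$ with midpoint $m$, such that all other candidates are farther than $\ell/2$ from $m$. Let $0<\delta\le1$, and suppose that $\Pr[y,z\in Y]\le\delta^2$ at $(u,u')$ whenever $u$ and $u'$ lie on the segment $yz$.

Then there are $v_C(y,z),v_D(z,y)\in[0,1]$ with sum $1$ and the following property. If $d(u,y)\le d(u,z)\le\ell$ and $u'$ has favorite $z$, then
\begin{equation}\label{eq:share}
c_{(u,u')}(u)\le v_C(y,z)\,d(u,y)+\bigl(1-v_C(y,z)\bigr)\,d(u,z)+O(\delta\ell).
\end{equation}
The same holds with the roles of $(C,y)$ and $(D,z)$ exchanged.
\end{lemma}
\begin{proof}
Scale so that $\ell=1$. Choose $\kappa\in(0,1]$ such that all other candidates are at distance at least $\frac12+\kappa$ from $m$, and put $\tau=\kappa\delta^2/4$ and $\eta=\delta\tau$. For $|\xi|\le\tau$, let $m_\xi$ be the point of the segment at distance $\frac12-\xi$ from $y$. Its two nearest candidates are $y$ and $z$. Its favorite is $y$ if $\xi>0$, and $z$ if $\xi<0$. For any profile, let $Z$ be the event that neither $y$ nor $z$ is selected, and define
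$$\psi(\xi)=c(m_\xi)-\tfrac12,\qquad B=\psi(0)=\E[d(m,Y)-\tfrac12;Z],\qquad Q=\Pr[y\in Y]-\Pr[z\in Y].$$

Consider a profile $(m_\sigma,u')$, where $0<\sigma\le\tau$ and $u'$ has favorite $z$. Coalition $C$ could obtain $z$ surely by reporting it, so $\psi(\sigma)\le\sigma$ by Lemma \ref{lem:basic}. Since $\psi$ is 1-Lipschitz and $B\ge\kappa\Pr[Z]$, we get
\begin{equation}\label{eq:small}
0\le B\le2\sigma,\qquad \Pr[Z]\le\delta^2/2,\qquad \E[d(m,Y);Z]\le\delta^2 .
\end{equation}

For $\sigma,\theta\in(0,\tau]$, the subscript $\sigma,\theta$ refers to the profile $(m_\sigma,m_{-\theta})$. At this profile, exactly one of $y,z$ is selected except with probability at most $2\delta^2$. If it is $y$ then $d(m_\xi,Y)=\frac12-\xi$, and if it is $z$ then $d(m_\xi,Y)=\frac12+\xi$. Hence, for $|\xi|,|\xi'|\le\tau$,
\begin{equation}\label{eq:slope}
\bigl|\psi_{\sigma,\theta}(\xi)-\psi_{\sigma,\theta}(\xi')+Q_{\sigma,\theta}\,(\xi-\xi')\bigr|\le2\delta^2|\xi-\xi'|.
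\end{equation}

\emph{Step 1: $C$ loses little by being almost indifferent.} Let $\varphi(\theta)=Q_{\tau,\theta}-Q_{\eta,\theta}$ and $\Phi=\sup_{0<\theta\le\tau}\varphi(\theta)\le2$. We show that $\Phi\le16\delta$, using an envelope argument as in auction theory \cite{Mye}.

Let $V_\sigma(\theta)=\psi_{\sigma,\theta}(-\theta)$. By Lemma \ref{lem:basic}(a) for $D$, we have $V_\sigma(\theta)=\min_{\theta'}\psi_{\sigma,\theta'}(-\theta)$, so $V_\sigma$ is 1-Lipschitz on $(0,\tau]$. Also $|V_\sigma(\theta)|\le\theta$, since the nearest candidate to $D$ is at distance $\frac12-\theta$ and $D$ can obtain $y$ surely. By (\ref{eq:slope}), for all $\theta'\in(0,\tau]$,
$$V_\sigma(\theta')\le\psi_{\sigma,\theta}(-\theta')\le V_\sigma(\theta)+Q_{\sigma,\theta}\,(\theta'-\theta)+2\delta^2|\theta'-\theta|.$$
Thus $|V_\sigma'(\theta)-Q_{\sigma,\theta}|\le2\delta^2$ at every interior point where $V_\sigma$ is differentiable. So the Lipschitz function $V_\tau-V_\eta$ has derivative at most $\Phi+4\delta^2$ almost everywhere, and it tends to $0$ as $\theta\to0$. Therefore
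$$V_\tau(\theta)-V_\eta(\theta)\le\theta(\Phi+4\delta^2).$$

On the other hand, Lemma \ref{lem:basic}(a) for $C$ gives $\psi_{\eta,\theta}(\eta)\le\psi_{\tau,\theta}(\eta)$. By (\ref{eq:slope}), this implies $B_{\tau,\theta}-B_{\eta,\theta}\ge\eta(\varphi(\theta)-4\delta^2)$. Using (\ref{eq:slope}) again,
$$V_\tau(\theta)-V_\eta(\theta)\ge B_{\tau,\theta}-B_{\eta,\theta}+\theta(\varphi(\theta)-4\delta^2)\ge(\eta+\theta)(\varphi(\theta)-4\delta^2).$$
Note that $\theta/(\eta+\theta)\le1/(1+\delta)$. If $\Phi>0$, the last two displays give $\Phi\le\Phi/(1+\delta)+8\delta^2$, and hence $\Phi\le16\delta$.

\emph{Step 2: the shares.} Set $v=v_C(y,z)=(1+Q_{\tau,\tau})/2$ and $v_D(z,y)=1-v$. Consider the profile $(m_\eta,u')$, where $u'$ has favorite $z$. The difference $d(m_{-\tau},Y)-d(m,Y)$ equals $-\tau$ if $z\in Y$, and is at most $\tau$ otherwise. By (\ref{eq:small}),
$$\psi(-\tau)\le2\eta+\tau(1-2\Pr[z\in Y]).$$
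Coalition $D$ located at $m_{-\tau}$ cannot gain by reporting $u'$. By (\ref{eq:slope}) and Step 1,
$$\psi(-\tau)\ge\psi_{\eta,\tau}(-\tau)\ge\tau(Q_{\eta,\tau}-2\delta^2)\ge\tau(Q_{\tau,\tau}-18\delta).$$
It follows that $\Pr[z\in Y]\le1-v+10\delta$, and so $\Pr[y\in Y]\ge v-11\delta$.

Now let $d(u,y)\le d(u,z)\le1$. On the event $Z$ we use the bound $d(u,Y)\le1+d(m,Y)$. By (\ref{eq:small}),
$$c_{(m_\eta,u')}(u)\le d(u,z)-\Pr[y\in Y]\bigl(d(u,z)-d(u,y)\bigr)+O(\delta^2).$$
Coalition $C$ located at $u$ cannot gain by reporting $m_\eta$, which proves (\ref{eq:share}). Exchanging $(C,y)$ and $(D,z)$ preserves the profile $(m_\tau,m_{-\tau})$ and changes the sign of $Q$. This proves the statement for $D$ with share $1-v$.
\end{proof}

\subsection{Three candidates}

With only two candidates, every single agent might have share $\frac12$ against all the others. Three mutually neighboring candidates, which cannot occur on a line, exclude this.

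\begin{lemma}\label{lem:tri}
Let candidates $A=\{a,p,q\}$ form an equilateral triangle of side $1$, and let all other candidates be at distance at least $2$ from its convex hull. Fix a background for a set $K$ with $|K|\ge3$. Let $0<\epsilon\le\frac1{10}$, and suppose that $\Pr[|Y\cap A|\ge2]\le\epsilon^4$ whenever all agents of $K$ are in the convex hull of $A$.

Then there are weights $v_i\in[0,1]$, $i\in K$, with $\sum_{i\in K}v_i\le1+O(|K|\epsilon)$ and the following property. If $K\setminus\{i\}$ is located at $a$ and agent $i$ is at any point with favorite $p$, then
\begin{equation}\label{eq:weak}
c(a)\le v_i+O(\epsilon)\qquad\text{and}\qquad\Pr[p\in Y]\le2v_i+O(\epsilon).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=\epsilon^2$. For every nonempty $C\subsetneq K$ and distinct $y,z\in A$, Lemma \ref{lem:pair} gives a share $v_C(y,z)$ satisfying (\ref{eq:share}), with $v_C(y,z)+v_{K\setminus C}(z,y)=1$.

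Below, $y,z,w$ are the three vertices in any order, and $\pi(w)=\Pr[Y\cap A=\{w\}]$. Let $m$ be the midpoint of $yz$, and let $u_{yz}$ be the point at distance $\delta$ from $m$ towards $y$. Its favorite is $y$. Put $\gamma=d(m,w)-\frac12=(\sqrt3-1)/2$. At every profile,
\begin{equation}\label{eq:mid}
\tfrac12+\gamma\pi(w)-\delta\ \le\ c(u_{yz})\ \le\ \tfrac12+\gamma\pi(w)+\delta+\E[d(m,Y);Y\cap A=\emptyset].
\end{equation}

\emph{Step 1: the shares hardly depend on the vertices.} Put $C$ at $u_{yz}$ and $K\setminus C$ at $w$. Applying (\ref{eq:share}) to $K\setminus C$ and the pair $(w,y)$ gives
$$\Pr[w\notin Y]\le c(w)\le v_C(y,w)+O(\delta).$$
Two vertices are rarely selected together, so $\pi(w)\ge1-v_C(y,w)-O(\delta)$. Applying (\ref{eq:share}) to $C$ and the pair $(z,w)$ gives
$$c(u_{yz})\le\tfrac12+\gamma\bigl(1-v_C(z,w)\bigr)+O(\delta).$$
By (\ref{eq:mid}), we obtain $v_C(z,w)\le v_C(y,w)+O(\delta)$. By symmetry, changing the first argument of $v_C$ changes its value by $O(\delta)$. Passing to $K\setminus C$ shows the same for the second argument. Such changes connect all six ordered pairs of vertices. So all six shares of $C$ are within $O(\delta)$ of $v(C):=v_C(p,a)$, and
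\begin{equation}\label{eq:compl}
|v(C)+v(K\setminus C)-1|=O(\delta).
\end{equation}

\emph{Step 2: the shares of three disjoint coalitions sum to at most $1+O(\epsilon)$.} Partition $K$ into nonempty sets $C_a,C_p,C_q$. Let $o$ be the center of the triangle, and let $o_w$ be the point at distance $\epsilon$ from $o$ towards the vertex $w$. Let $\mathbf x$ be the profile with each $C_w$ at $o_w$.

Move $C_p$ and then $C_q$ to $o_a$. By Lemma \ref{lem:basic}(a) and the Lipschitz property, each move decreases $c(o)$ by at most $2\epsilon$. Afterwards $a$ is selected surely. Hence $c_{\mathbf x}(o)\le1/\sqrt3+4\epsilon$. Now $d(o,Y)$ equals $1/\sqrt3$ if $Y$ meets $A$, and is at least $2$ otherwise. So $\E_{\mathbf x}[d(o,Y);Y\cap A=\emptyset]=O(\epsilon)$. Since $d(m,Y)\le2d(o,Y)$, the last term of (\ref{eq:mid}) is $O(\epsilon)$ at $\mathbf x$.

Fix a vertex $w$, and let $\mathbf x'$ be the profile with $C_w$ at $o_w$ and $K\setminus C_w$ at $u_{yz}$. Let $\beta=d(o_w,y)-d(o_w,w)\ge\epsilon$. No candidate other than $w$ is closer to $o_w$ than $y$ is. Together with (\ref{eq:share}) for $C_w$ and the pair $(w,y)$, this gives
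$$d(o_w,y)-\beta\Pr\nolimits_{\mathbf x'}[w\in Y]\ \le\ c_{\mathbf x'}(o_w)\ \le\ d(o_w,y)-\beta\, v(C_w)+O(\delta).$$
As $\delta/\beta\le\epsilon$, we get $\pi_{\mathbf x'}(w)\ge v(C_w)-O(\epsilon)$. Lemma \ref{lem:basic}(a) for $K\setminus C_w$ gives $c_{\mathbf x'}(u_{yz})\le c_{\mathbf x}(u_{yz})$. By (\ref{eq:mid}),
$$\pi_{\mathbf x}(w)\ge\pi_{\mathbf x'}(w)-O(\epsilon)\ge v(C_w)-O(\epsilon).$$
The three events $Y\cap A=\{w\}$ are disjoint, so $v(C_a)+v(C_p)+v(C_q)\le1+O(\epsilon)$.

\emph{Step 3: the weights.} Set $v_i=v(\{i\})$. By Step 2 and (\ref{eq:compl}), we have $v(C)+v(C')\le v(C\cup C')+O(\epsilon)$ for disjoint nonempty $C,C'$ with $C\cup C'\ne K$. Adding the agents one at a time, and using (\ref{eq:compl}) for the last one, yields $\sum_iv_i\le1+O(|K|\epsilon)$.

The first inequality in (\ref{eq:weak}) is (\ref{eq:share}) for $K\setminus\{i\}$ and the pair $(a,p)$. For the second, suppose first that $i$ is located at $p$. Then
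$$\Pr[p\in Y]\le\Pr[a\notin Y]+\epsilon^4\le c(a)+\epsilon^4\le v_i+O(\epsilon),$$
so $c(p)\ge1-v_i-O(\epsilon)$. By strategy-proofness, this lower bound on $c(p)$ holds for every report of $i$. Finally, $d(p,Y)$ is $0$ if $p\in Y$, and at most $1+d(a,Y)$ otherwise. So for every report with favorite $p$,
$$1-v_i-O(\epsilon)\le c(p)\le\Pr[p\notin Y]+c(a)\le\Pr[p\notin Y]+v_i+O(\epsilon),$$
which completes the proof.
\end{proof}

\section{Multi-facility location games}

We first prove the impossibility in the plane. We then transfer it to networks, and quantify it in terms of the aspect ratio.

\subsection{Euclidean plane}

\begin{theorem}\label{thm:main}
For every $k\ge2$ and $\alpha\ge1$, there is a set of $k+5$ candidates in the Euclidean plane for which no randomized SP mechanism with $n\ge k+8$ agents is $\alpha$-bounded. Consequently, for any fixed $k\ge2$ and $n\ge k+8$, no randomized SP mechanism for the $k$-facility problem in the plane has a finite approximation ratio over all sets of $k+5$ candidates, under either the social-cost or the maximum-cost objective.
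\end{theorem}
\begin{proof}
Let $\epsilon>0$ be a sufficiently small absolute constant, and put
$$s=k\alpha/\epsilon^4,\qquad H=2s^4,\qquad \ell=2s-\sqrt3.$$
The candidates are two equilateral triangles $A_j=\{a_j,p_j,q_j\}$ of side 1, a point $b$, and $k-2$ \emph{remote} points $r_1,\dots,r_{k-2}$:
\begin{align*}
p_1&=(-s,0), & q_1&=(-s,-1), & a_1&=(-\ell/2,-1/2), & b&=(0,H),\\
p_2&=(s,0), & q_2&=(s,-1), & a_2&=(\ell/2,-1/2), & r_j&=(4jsH,0).
\end{align*}
The distance between the triangles is $d(a_1,a_2)=\ell\ge s$. The point $b$ is at distance at least $H$ from all other candidates, and each $r_j$ is at distance at least $2sH$ from all other candidates.

Suppose that $f$ is SP and $\alpha$-bounded. In all profiles below, one fixed agent is located at each remote point. The other $n-k+2\ge10$ agents will be split into a group $G_1$ of five agents, a group $G_2$ of at least four agents, and a single agent $i$. We write $(u_1,u_2,u)$ for the profile with $G_1$ at $u_1$, $G_2$ at $u_2$, and $i$ at $u$.

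\smallskip
\emph{Step 1: choosing an agent of small weight.} Consider any such split. Let $K=G_j\cup\{i\}$, and put the other group at a vertex of the other triangle. This is a background for $K$. If all of $K$ is in the convex hull of $A_j$, then $OPT\le1$. If two vertices of $A_j$ are selected, then the other triangle or some remote point has no facility. By (\ref{eq:markov}), this has probability at most $(k-1)\alpha/s\le\epsilon^4$. So Lemma \ref{lem:tri} applies with $a=a_j$ and $p=p_j$. Denote the weight of agent $i$ by
\begin{itemize}
\item $w_1$ for the triangle $A_1$, when $G_2$ is at $a_2$;
\item $w_1'$ for the triangle $A_1$, when $G_2$ is at $p_2$;
\item $w_2$ for the triangle $A_2$, when $G_1$ is at $a_1$.
\end{itemize}
Choose the split uniformly at random. Given $G_2$, agent $i$ is uniform in a set of six agents, so $w_1$ and $w_1'$ have expectation at most $\frac16+O(\epsilon)$. Given $G_1$, agent $i$ is uniform in a set of at least five agents, so $w_2$ has expectation at most $\frac15+O(\epsilon)$. We can therefore fix a split with
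\begin{equation}\label{eq:budget}
w_1+2w_1'+2w_2\le\tfrac9{10}+O(\epsilon).
\end{equation}

\emph{Step 2: agent $i$ can obtain $b$ almost without a fine.} Put $i$ at $b$. This is a background for $G_1\cup G_2$. Let $F$ be the event that $b$ or some remote point is not selected. If both groups are on the segment $a_1a_2$, then $OPT\le2s$, and (\ref{eq:markov}) gives
$$\Pr[F]\le2k\alpha s/H=\delta^2,\qquad\text{where }\delta=\epsilon^2/s.$$
Selecting both $a_1$ and $a_2$ implies $F$, and all other candidates are farther than $\ell/2$ from the midpoint of $a_1a_2$. So Lemma \ref{lem:pair} applies to $G_1,G_2$ and $a_1,a_2$. Adding its two guarantees at the profile $(a_1,a_2,b)$ gives $c(a_1)+c(a_2)\le\ell+O(\epsilon^2)$. Outside $F$, at most one facility is not at $b$ or a remote point, and hence $d(a_1,Y)+d(a_2,Y)\ge\ell$. Thus, at $(a_1,a_2,b)$,
\begin{equation}\label{eq:nofine}
\E[d(a_1,Y);F]\le\ell\Pr[F]+O(\epsilon^2)=O(\epsilon^2).
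\end{equation}

\emph{Step 3: two locations for agent $i$.} For $|\mu|,|\lambda|\le\frac1{10}$, define
$$e=(e_1,e_2)=\Bigl(-\frac\mu s,\sqrt{1-\frac{\mu^2}{s^2}}\Bigr),\qquad R=\frac{H^2-\lambda^2}{2(He_2+\lambda)},\qquad t(\mu,\lambda)=Re.$$
Then $H/3\le R\le H$. Call $d(Re,y)-R$ the \emph{reduced distance} of a candidate $y$. The choice of $R$ makes the reduced distance of $b$ exactly $\lambda$. For $y\in A_1\cup A_2$ we have $\|y\|\le2s$, and so
$$0\le d(Re,y)-R+\langle e,y\rangle\le\frac{\|y\|^2}{2(R-\langle e,y\rangle)}\le\frac{8s^2}{H}\le\epsilon^4.$$
Hence $p_1$ and $p_2$ have reduced distances $-\mu$ and $\mu$, up to an added error in $[0,\epsilon^4]$. The other four vertices have reduced distances in $[\frac13,2]$. Every remaining candidate $y$ has $\|y\|\ge4H$, so its reduced distance lies in $[\|y\|/2,\|y\|]$.

Let $t=t(\epsilon^2,\epsilon)$ and $t'=t(-\frac1{10},\frac1{10})$, with reduced distances $\rho$ and $\rho'$. Up to the errors at $p_1$ and $p_2$, these are as follows.
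\begin{center}
\begin{tabular}{c|cccc}
 & $p_1$ & $p_2$ & $b$ & any other candidate $y$\\
\hline
$\rho$ & $-\epsilon^2$ & $\epsilon^2$ & $\epsilon$ & $\rho(y)\ge1/3$\\
$\rho'$ & $1/10$ & $-1/10$ & $1/10$ & $1/3\le\rho'(y)\le6\rho(y)$
\end{tabular}
\end{center}
In particular, $t$ has favorite $p_1$ and $t'$ has favorite $p_2$. An agent at $t$ wants to minimize the expectation of $\rho(Y)=\min_{y\in Y}\rho(y)$, and likewise for $t'$ and $\rho'$.

\smallskip
\emph{Step 4: the incentives of agent $i$.} From now on let $\mathbf x=(a_1,a_2,t)$. Agent $i$ could report $b$. Then $\rho(Y)\le\epsilon$ outside $F$, and $\rho(Y)\le2+d(a_1,Y)$ on $F$. By (\ref{eq:nofine}) and strategy-proofness, $\E_{\mathbf x}[\rho(Y)]\le\epsilon+O(\epsilon^2)$. Let $Z$ be the event that none of $p_1,p_2,b$ is selected. We have $\rho(Y)\ge-\epsilon^2$ always, and $\rho(Y)\ge\frac13$ on $Z$. Hence $\E_{\mathbf x}[\rho(Y);Z]=O(\epsilon)$, and
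\begin{equation}\label{eq:e1}
\Pr\nolimits_{\mathbf x}[Z]=O(\epsilon).
\end{equation}
On $Z$ we have $\rho'(Y)\le6\rho(Y)$. Therefore
$$\E_{\mathbf x}[\rho'(Y)]\le\tfrac1{10}-\tfrac15\Pr\nolimits_{\mathbf x}[p_2\in Y]+O(\epsilon).$$
At the profile $(a_1,a_2,t')$, inequality (\ref{eq:weak}) for $A_2$ gives $\Pr[p_2\in Y]\le2w_2+O(\epsilon)$, and so $\E[\rho'(Y)]\ge\frac1{10}-\frac25w_2-O(\epsilon)$. Agent $i$ located at $t'$ cannot gain by reporting $t$. It follows that
\begin{equation}\label{eq:e2}
\Pr\nolimits_{\mathbf x}[p_2\in Y]\le2w_2+O(\epsilon).
\end{equation}

\emph{Step 5: the incentives of the groups.} As $t$ has favorite $p_1$, inequality (\ref{eq:weak}) for $A_1$ gives
\begin{equation}\label{eq:e3}
\Pr\nolimits_{\mathbf x}[a_1\notin Y]\le c_{\mathbf x}(a_1)\le w_1+O(\epsilon).
\end{equation}
Next let $G_2$ report $p_2$, which gives the profile $\mathbf x'=(a_1,p_2,t)$. There agent $i$ could obtain $p_2$ surely by reporting it, since $OPT$ would then be $0$. So $\E_{\mathbf x'}[\rho(Y)]\le2\epsilon^2$. All candidates except $p_1,p_2$ have $\rho\ge\epsilon$, and $\rho\ge-\epsilon^2$ everywhere. Thus the probability that neither $p_1$ nor $p_2$ is selected at $\mathbf x'$ is at most $3\epsilon$. By (\ref{eq:weak}) for $A_1$,
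$$\Pr\nolimits_{\mathbf x'}[p_2\notin Y]\le\Pr\nolimits_{\mathbf x'}[p_1\in Y]+3\epsilon\le2w_1'+O(\epsilon)\qquad\text{and}\qquad c_{\mathbf x'}(a_1)=O(1).$$
The distance $d(a_2,Y)$ is at most $1$ if $p_2\in Y$, and at most $\ell+d(a_1,Y)$ otherwise. By Lemma \ref{lem:basic}(a) for $G_2$,
$$c_{\mathbf x}(a_2)\le c_{\mathbf x'}(a_2)\le\ell\bigl(2w_1'+O(\epsilon)\bigr)+O(1).$$
Every candidate outside $A_2$ is at distance at least $\ell\ge1/\epsilon$ from $a_2$. Hence
\begin{equation}\label{eq:e4}
\Pr\nolimits_{\mathbf x}[Y\cap A_2=\emptyset]\le2w_1'+O(\epsilon).
\end{equation}

\emph{Step 6: counting the facilities.} Selecting $a_1$, $a_2$ and the remote points shows that $OPT(\mathbf x)\le2H$. By (\ref{eq:markov}),
\begin{equation}\label{eq:e5}
\Pr\nolimits_{\mathbf x}[\text{some remote point is not selected}]\le k\alpha\cdot\frac{2H}{2sH}=\epsilon^4.
\end{equation}
By (\ref{eq:budget}), the five probabilities in (\ref{eq:e1})--(\ref{eq:e5}) sum to at most $\frac9{10}+O(\epsilon)<1$. So some outcome $Y$ avoids all five events. It contains $a_1$, a vertex of $A_2$, and all $k-2$ remote points. It also meets $\{p_1,p_2,b\}$ and omits $p_2$, so it contains $p_1$ or $b$. These are $k+1$ distinct candidates, a contradiction.

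The second statement follows because a finite ratio under either objective makes a mechanism $\alpha$-bounded for some finite $\alpha$.
\end{proof}

Restricting the reports to a plane shows that Theorem \ref{thm:main} also holds in every Euclidean space of higher dimension.

\begin{remark}
A finite hard set must depend on $\alpha$, by Theorem \ref{thm:aspect} below. If countably many candidates are allowed, then for each $k$ one set works for all $\alpha$. Indeed, the proof is unchanged if we add any locally finite set of candidates at distance at least $4sH$ from the given ones. So we may take translates of the construction for $\alpha=1,2,\dots$, placing each at distance at least its own value of $4sH$ from the earlier ones.
\end{remark}

\subsection{Networks}

Lemma \ref{lem:pair} uses a continuum of reports. By compactness, finitely many are enough.

\begin{theorem}\label{thm:net}
For every $k\ge2$, $n\ge k+8$ and $\alpha\ge1$, there is a finite planar network, with the shortest-path metric and $k+5$ candidate vertices, on which no randomized SP mechanism is $\alpha$-bounded. This holds even if the agents can only be located at vertices.
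\end{theorem}
\begin{proof}
Take $M$ from Theorem \ref{thm:main}. The mechanisms on the plane form a product of simplices, one for each profile, and this product is compact. For a finite set $V$ with $M\subseteq V\subset\mathbb R^2$, consider the mechanisms that are SP and $\alpha$-bounded when locations and reports are restricted to $V$. They form a closed set, which shrinks as $V$ grows. By Theorem \ref{thm:main}, these closed sets have empty intersection. So one of them is empty, and we fix the corresponding $V$.

Join every two points of $V$ by a segment, and add a vertex at each crossing. In the resulting planar network, the distances between points of $V$ are Euclidean. An SP and $\alpha$-bounded mechanism on the network would restrict to one on $V$, which does not exist.
\end{proof}

\begin{remark}\label{rem:stable}
On $V$ there are finitely many constraints, and their largest violation is continuous in the mechanism and the distances. By compactness, there is $\zeta>0$, depending on $k,n,\alpha$, such that the impossibility persists if every distance in $V$ changes by at most $\zeta$ and agents ignore gains of at most $\zeta$. So the exact symmetry of the construction is not essential.
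\end{remark}

\subsection{Bounded aspect ratio}

The \emph{aspect ratio} of $M$ is its diameter divided by the smallest distance $d_{\min}$ between two candidates. A bound on it restores a guarantee, through the following standard rule.

\begin{mechanism}[Serial dictatorship]\label{mech:sd}
Process the agents in the order $1,\dots,n$. As long as fewer than $k$ distinct candidates are selected, select the nearest candidate of the current agent, breaking ties by a fixed order on $M$.
\end{mechanism}

\begin{theorem}\label{thm:aspect}
Consider candidate sets of aspect ratio at most $\Delta$. In every metric space, Mechanism \ref{mech:sd} is SP, with ratio at most $1+2\Delta$ for the maximum cost and $1+2n\Delta$ for the social cost. In the Euclidean plane with $k\ge2$ and $n\ge k+8$, every randomized SP mechanism has worst-case ratio $\Omega((\Delta/k^6)^{1/5})$ for the maximum cost and $\Omega((\Delta/k^6)^{1/5}/n)$ for the social cost.
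\end{theorem}
\begin{proof}
When an agent's turn comes, either its report is ignored or telling the truth gives it a nearest candidate. So Mechanism \ref{mech:sd} is SP. If every agent gets a nearest candidate, the outcome is optimal. Otherwise the agents have at least $k+1$ distinct nearest candidates after tie-breaking. Every solution omits one of them, and the corresponding agent is at distance at least $d_{\min}/2$ from all other candidates. So both optimal values are at least $d_{\min}/2$. Each agent $i$ pays at most $d(x_i,M)+\Delta d_{\min}$, which gives the upper bounds.

The candidate set in Theorem \ref{thm:main} has $d_{\min}=1$ and diameter at most $4ksH=8k^6\alpha^5/\epsilon^{20}$, where $\epsilon$ is an absolute constant. Choose $\alpha$ so that this quantity equals $\Delta$. If $\alpha\ge1$, Theorem \ref{thm:main} shows that the ratios are at least $\alpha$ and $\alpha/n$, respectively. If $\alpha<1$, these bounds are trivial.
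\end{proof}

\section{Conclusion}

With candidate locations, one facility admits a bounded ratio in every metric space, and two facilities admit one on a line \cite{Tang}. We have shown that in the plane no randomized SP mechanism has a bounded ratio for any $k\ge2$, once there are at least $k+8$ agents. For two facilities and at least ten agents, this settles the question in Euclidean spaces: a bounded ratio is achievable exactly in dimension one.

Our proof does not cover $k<n<k+8$. It also does not decide whether a bounded ratio is possible for $k\ge3$ on a line, or for $k\ge2$ on trees. Finally, the exact dependence on the aspect ratio, between $\Delta^{1/5}$ and $\Delta$, remains open.

\end{document}
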